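# A Zero-One Law for Logic Programs on Random Interpretations, with Applications to Connectionist Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectionist networks can uniformly approximate the immediate consequence operator $T_P$ of a first-order logic program when that operator is continuous. Local variables can destroy continuity, and the iterates of $T_P$ may then climb the arithmetical hierarchy. We show that this complexity disappears on random interpretations in which each ground atom $A$ is true, independently, with probability $\lambda\beta^{|A|}$. Here $|A|$ is the size of $A$, and $0<\lambda<1$ and $0<\beta\le 1$ are rational. For every normal program, every finite iterate of $T_P$ can then be computed with arbitrarily small probability of error. The iterates also obey a decidable zero-one law as $\lambda\to0$, with no exceptional values of $\beta$. For these distributions, we obtain an algorithm which builds a 3-layer recurrent network that follows any given finite number of iterations with high probability. We also extract almost surely correct first-order clauses from any sufficiently accurate network whose error bound is known. The algorithms are not efficient.

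**Keywords** Logic Programming, Zero-One Laws, Connectionist Networks.

## 1 Introduction

Hitzler, Hölldobler and Seda [HHS04], building on [HKS99], connect logic programs with neural networks by coding Herbrand interpretations as points of the Cantor set. If $T_P$ is continuous, then Funahashi's theorem yields 3-layer networks which approximate it uniformly. Explicit constructions were later given for programs without local variables [BHH08]. More recently, it has been shown that one fixed recurrent network can approximate a given continuous function to every accuracy [AHB26].

Continuity is a serious restriction, since already the clause $q(X)\leftarrow e(X,Y)$ violates it. For arbitrary programs, [HHS04] turns to approximation in measure, and points out that the exceptional set may contain the whole Cantor set. That paper leaves open how to build a network from a first-order program, how to recover first-order clauses from a network, and which notion of approximation is appropriate.

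The obvious remedy is to put the measure on the interpretations themselves. Lusin's theorem then shows that approximating networks exist, but gives no way to find them. To see the difficulty, consider the program

$$h(0,X)\leftarrow e(X),\qquad h(s(K),X)\leftarrow\neg h(K,f(X,Y)),\qquad e(X)\leftarrow e(X).$$

After $k+1$ steps, it has evaluated $k$ alternating quantifiers over $e$. Starting from a suitable decidable interpretation, its iterates therefore reach every level of the arithmetical hierarchy. Randomness by itself does not help: for some computable product measures, networks cannot be found effectively even for one step (Proposition 5.4).

We show that the obstacle vanishes for the product measures in which the probability of an atom is constant, or decreases geometrically with its size. For these measures and all normal programs, our results are as follows.

1. The truth value of an atom after $n$ steps agrees, up to any prescribed probability of error, with a propositional formula which can be computed (Theorem 4.9). As $\lambda\to0$, the probability that the atom is true tends to $0$ or $1$ (Theorem 4.8). Both statements hold for all first-order sentences.
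2. A 3-layer recurrent network which follows the first $n$ iterates with high probability can be constructed by an algorithm. It uses the architecture and the coding of [HHS04] (Theorem 5.1).
3. From a sufficiently accurate network and a bound on its error, one can extract a program whose operator equals $T_P$ almost surely (Theorem 5.5). No computable distribution distinguishes all normal programs with different operators (Proposition 5.6).

Zero-one laws for relational structures go back to [GKLT69, Fag76]. They have been developed for structures with built-in successor [Lyn80], for function-free probabilistic logic programs [Wei21], and for certain Markov logic networks [TK26]. On the deterministic side, the theory of the Herbrand universe is decidable (see [Mah88, CL89]), and Kunen [Kun87] applied such decidability to finite iterates of a semantic operator. Our main contribution is the case of decreasing probabilities in the presence of arbitrary function symbols. There, interpretations may be infinite and local variables still matter.

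Section 2 fixes notation. Section 3 treats constant probabilities, and Section 4 treats decreasing ones. Section 5 applies the results to networks, and Section 6 discusses what remains open.

## 2 Basic Notions

*This section introduces the programs, measures and networks which we use.*

### 2.1 Logic Programs

Let $\mathcal L$ be a finite first-order language containing a constant, a function symbol of positive arity and a predicate symbol of positive arity. Constants count as function symbols. We write $H$ for the set of ground terms and $B$ for the set of ground atoms. An *interpretation* is a set $I\subseteq B$. We also regard it as a structure with universe $H$, in which equality is identity. The space $2^B$ carries the product topology.

A *normal program* $P$ is a finite set of clauses $A\leftarrow L_1\wedge\dots\wedge L_k$, where $A$ is an atom and the $L_j$ are literals. It is *definite* if it contains no negation. The set $T_P(I)$ consists of the heads of the ground instances of clauses whose bodies are true in $I$. A variable is *local* if it occurs in the body of a clause but not in its head.

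The condition $p(\bar x)\in T_P(I)$ is expressed in $I$ by the disjunction of the formulas $\exists\bar z\,(\bar x=\bar t\wedge\texttt{body})$ over the clauses $p(\bar t)\leftarrow\texttt{body}$ of $P$. By repeated substitution, we can compute a first-order formula expressing $p(\bar x)\in T_P^n(I)$. Results about first-order formulas therefore apply to all finite iterates.

**2.1 Lemma** Let $s$ and $t$ be different terms or atoms, and let $y$ be a variable. At most one ground term $u$ makes $s[y/u]$ and $t[y/u]$ identical.

**Proof:** Take a topmost position at which $s$ and $t$ differ. If $u$ exists, then one of them has $y$ at this position, the other has a term $w\ne y$, and $u=w[y/u]$. Comparing sizes shows that $y$ does not occur in $w$. Hence $u=w$. ∎

### 2.2 Random Interpretations

The *size* of a ground term or atom, written $|t|$ or $|A|$, is the number of occurrences of function symbols in it. For rational $0<\lambda<1$ and $0<\beta\le1$, let $\mu=\mu_{\lambda,\beta}$ be the product measure on $2^B$ with

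$$\mu\{I: A\in I\}=\lambda\beta^{|A|}.$$

We call $\mu$ *dense* if $\beta=1$, and *sparse* otherwise. Our algorithms take $\mathcal L$, $\lambda$ and $\beta$ as part of their input.

We identify a sentence with the set of interpretations in which it holds. A *propositional formula* is a Boolean combination of ground atoms. Its probability is a computable rational number.

We use Harris's inequality [Har60]: under a product measure, an increasing event $W$ and a decreasing event $V$ satisfy $\mu(W\cap V)\le\mu(W)\mu(V)$.

### 2.3 Connectionist Networks

Fix a computable bijection $i:B\to\{1,2,\dots\}$. As in [HHS04], we code interpretations by

$$\iota(I)=\sum_{A\in I}2\cdot3^{-i(A)}.$$

This is a homeomorphism onto the Cantor set. A *3-layer network* computes a function $f(x)=\sum_j c_j\phi(w_jx-\theta_j)$, where $\phi$ is the logistic function and the parameters are rational. The corresponding *recurrent* network computes the iterates $f^k$. By Funahashi's theorem [Fun89], these functions are uniformly dense in the continuous functions on any compact interval.

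## 3 Dense Interpretations

*In this section $\beta=1$. We show that every iterate of every normal program agrees almost surely with a single step of a program without local variables.*

### 3.1 Elimination of Local Variables

The argument combines disunification [CL89] with extension properties of the kind known for generic predicates [CP98]. We give it directly because it produces explicit clauses.

**3.1 Definition** An interpretation $I$ is *rich* if the following holds. For all disjoint finite sets $U,V$ of non-ground atoms and every finite set $\mathcal T$ of terms, some ground substitution $\theta$ is injective on $\mathcal T$ and satisfies $U\theta\subseteq I$ and $V\theta\cap I=\emptyset$.

**3.2 Lemma** Almost every interpretation is rich.

**Proof:** Fix $U,V,\mathcal T$ and a finite set $W$ of ground atoms. Substituting for one variable at a time and using Lemma 2.1, we find a ground $\theta$ which is injective on $\mathcal T$ and on $U\cup V\cup W$. Repeating this gives infinitely many substitutions whose sets $(U\cup V)\theta$ are pairwise disjoint. They succeed independently, each with probability $\lambda^{\#U}(1-\lambda)^{\#V}$. So one succeeds almost surely, and there are only countably many triples $U,V,\mathcal T$. ∎

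A *covered program with disequations* has no local variables, but may use conditions $s\ne t$ in its bodies. Its operator is continuous, because a ground atom matches each head in at most one way.

**3.3 Theorem** Given a normal program $P$ and $n\in\mathbb N$, one can compute a covered program with disequations $Q$ such that $T_P^n(I)=T_Q(I)$ for all rich $I$. Likewise, for every sentence one can compute a propositional formula equivalent to it in all rich interpretations.

**Proof:** A *cell* is a pair $(\bar u,\gamma)$, where $\bar u$ is a tuple of terms and $\gamma$ is a conjunction of literals and disequations whose variables all occur in $\bar u$. In $I$, it denotes the set of ground tuples $\bar u\theta$ with $I\models\gamma\theta$. We compute, by induction on a formula, a finite union of cells which defines the same relation in every rich $I$.

Atoms and disjunctions are immediate. An equation is handled by applying its most general unifier, if there is one. To intersect two cells, rename their variables apart, unify their tuples and conjoin their conditions.

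For negation, it suffices to complement one cell. The instances of $\bar u$ which violate a conjunct of $\gamma$ form a union of cells, with negated disequations again handled by unification. To describe the non-instances, let $\bar u_0$ arise from $\bar u$ by making all occurrences of variables distinct. A non-instance of $\bar u_0$ has a wrong function symbol at some topmost position. This gives finitely many cells, because $\mathcal L$ is finite. An instance of $\bar u_0$ fails to be an instance of $\bar u$ exactly when one of finitely many disequations between variables holds.

For an existential quantifier, delete the corresponding entry of $\bar u$. Let $\bar x$ be the variables remaining in the tuple, and $\bar y$ the others. Let $\theta$ be a ground substitution for $\bar x$. By richness, $\gamma\theta$ has a true instance if and only if

1. its conjuncts without variables from $\bar y$ are true,
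2. the two sides of each disequation are syntactically different, and
3. each non-ground positive atom is syntactically different from each non-ground negated atom.

Syntactic difference of $s\theta$ and $t\theta$ is a condition on $\bar x$ which we compute recursively. If neither $s$ nor $t$ contains a variable from $\bar y$, it is $s\ne t$. If just one does, or if both do and their root symbols differ, it is true. Otherwise it is the disjunction of the conditions for corresponding arguments. Distributing the disjunctions gives a union of cells.

Finally, each cell $(\bar u,\gamma)$ of the formula expressing $p(\bar x)\in T_P^n(I)$ contributes the clause $p(\bar u)\leftarrow\gamma$ to $Q$. The cells of a sentence contain no variables, and so give a propositional formula. ∎

For example, $p(X,Y)\leftarrow e(X,Z)\wedge\neg e(Y,Z)$ becomes $p(X,Y)\leftarrow X\ne Y$. Evaluating the propositional formula, and applying Funahashi's theorem to $T_Q$, we obtain the following.

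**3.4 Corollary** For $\beta=1$, the probability of a sentence is a computable integer polynomial in $\lambda$ with constant term $0$ or $1$. Each iterate $T_P^n$ can be approximated by 3-layer feedforward networks uniformly on the rich interpretations.

### 3.2 The Cost of Elimination

The size of $Q$ has no elementary bound in $n$. The reason is that pairing functions can code large tables of witnesses, as in [FR79]. Put $t_0=1$ and $t_{k+1}=2^{t_k}$.

**3.5 Proposition** There is a normal program $P$ for which every $Q$ as in Theorem 3.3, with $n=3k+3$, has at least $t_k$ body literals.

**Proof:** Take the clauses

$$\begin{aligned}
&ch(X,f(X,Y))\leftarrow,\qquad ch(Y,f(X,Y))\leftarrow,\qquad sub(0,Y,X)\leftarrow ch(Y,X),\\
&sub(s(K),Y,X)\leftarrow sub(K,f(T,X),S)\wedge\neg bad(K,Y,S,T),\\
&bad(K,Y,S,T)\leftarrow sub(K,f(T,U),S)\wedge\neg ch(Y,U)\wedge\neg next(K,U,S,T),\\
&next(K,U,S,T)\leftarrow ch(V,U)\wedge sub(K,f(T,V),S),\\
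&q(K,X)\leftarrow sub(K,Y,X)\wedge p(Y),\qquad p(X)\leftarrow p(X).
\end{aligned}$$

From step $3k+2$ onwards, the relation $sub_k=sub(s^k(0),\cdot,\cdot)$ is constant and independent of $I$. We claim that $sub_k(Y,X)$ holds only if $Y$ is a proper subterm of $X$. We also claim that it holds whenever $Y$ is reached from $X$ by between $1$ and $t_k$ steps of $ch$. Both claims are clear for $k=0$.

The clause for $sub_{k+1}$ says that some set $W=\{U:sub_k(f(T,U),S)\}$ contains $X$, and that each member of $W$ has a child in $W\cup\{Y\}$. This forces $Y$ to be a proper subterm of $X$. Conversely, let $X=U_0,\dots,U_m=Y$ be a path with $1\le m\le2^{t_k}$. Choose a numeral $T$ larger than $X$. Let $S$ be a complete binary $f$-tree of depth $t_k$ whose leaves are the terms $f(T,U_j)$ for $j<m$, with repetitions allowed. By induction, $W=\{U_0,\dots,U_{m-1}\}$, which proves the claims.

For suitable $X$, the value of $q(s^k(0),X)$ after $3k+3$ steps is thus a finite disjunction of at least $t_k$ different atoms $p(Y)$. Rich interpretations are dense, so $T_Q$ computes the same disjunction on all interpretations. Each body literal of $Q$ contributes at most one atom to it. ∎

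## 4 Sparse Interpretations

*In this section $\beta<1$, except in the two final theorems. Local variables can no longer be removed. We show instead that the first-order theory of a random interpretation is determined by its ground literals and by finite lists of exceptional configurations.*

### 4.1 Previous Work

Shelah and Spencer [ShS88] proved that random graphs with edge probability $n^{-\alpha}$, $0<\alpha<1$, obey a zero-one law exactly when $\alpha$ is irrational. We borrow the outline of their proof, in the model-theoretic form of [BS97]: bound the unlikely extensions of a configuration, and realize the likely ones without creating further unlikely ones.

Three features are different here. Each variable may take values of its own order of size, so edge density is replaced by a count of the occurrences of each variable. Elements can be composed and decomposed by function symbols. Finally, unlikely configurations do occur with positive probability, and the theory must record them.

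When $\beta$ is so small that interpretations are almost surely finite, the setting is close to that of the infinite probabilistic databases of [GL19]. The main difficulty lies in the larger values of $\beta$.

### 4.2 Cores and Extensions

Let $d$ be the largest integer $k\ge0$ with $\sum_{t\in H}\beta^{k|t|}=\infty$. It exists because $H$ is infinite and grows at most exponentially. Put

$$Z=\sum_{t\in H}\beta^{(d+1)|t|},\qquad Z_s=\sum_{|t|>s}\beta^{(d+1)|t|}.$$

The sum $\sum_t z^{|t|}$ is the least non-negative solution of $y=z\sum_f y^{\operatorname{arity}(f)}$, and is infinite if there is no such solution. Indeed, iterating this equation from $0$ adds up the terms by depth. Hence $d$, $Z$ and $Z_s$ are computable, and $Z_s\to0$.

For example, let the function symbols be one constant and one binary symbol, and let $\beta=3/5$. Then $d=1$. The clause $q(X)\leftarrow e(X,Y)$ almost surely fires for every $X$. For a given $X$, the clause $q(X)\leftarrow e(X,Y)\wedge p(Y)$ fires on a dense open set of probability less than $1$. Its operator therefore does not agree almost surely with any continuous operator.

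**4.1 Definition** A *pattern* is a non-empty finite list of atoms. A variable is *heavy* in a pattern if it occurs there more than $d$ times in total. A *core* is a pattern all of whose variables are heavy. A *realization* of a pattern in a structure is an assignment under which its atoms are true and pairwise distinct.

Here, two atoms are distinct under an assignment if they differ in their predicate symbol or in the value of an argument.

**4.2 Lemma** Let $\kappa$ be a core with $r$ variables. The expected number of its realizations is at most $\lambda Z^r$. The probability that some realization uses a term of size greater than $s$ is at most $rZ^{r-1}Z_s$.

**Proof:** An assignment $(u_1,\dots,u_r)$ which makes the atoms distinct is a realization with probability at most $\lambda\prod_j\beta^{(d+1)|u_j|}$. Sum over the assignments. ∎

Let $\bar x$ and $\bar z=z_1,\dots,z_r$ be disjoint lists of variables. Call a term in these variables *normal* if each of its maximal subterms containing no $z_j$ is one of the variables $\bar x$.

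**4.3 Definition** Let $\mathcal T$ be a finite set of normal terms, and let $m\in\mathbb N$. Let $\Gamma$ be a set of atoms with arguments in $\mathcal T$, each containing some $z_j$. Write $\Gamma_j$ for the atoms of $\Gamma$ in which $z_j$ is the $\bar z$-variable of highest index. Suppose that, for each $j$, the variable $z_j$ occurs at most $d$ times in $\Gamma_j$.

The corresponding *extension axiom* says that for all pairwise distinct $\bar x$ there exist $\bar z$ such that the following hold.

- (a) The terms in $\mathcal T$ have pairwise distinct values.
- (b) The atoms in $\Gamma$ are true.
- (c) Let $\rho(\bar x,\bar z,\bar y)$ be any pattern with at most $m$ symbols in which some $z_j$ occurs and all the variables $\bar y$ are heavy. Then no values of $\bar y$ make the atoms of $\rho$ true, pairwise distinct, and distinct from those of $\Gamma$.

The list $\bar y$ may be empty. Up to renaming, (c) concerns finitely many patterns, so the axiom is a first-order sentence.

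**4.4 Lemma** Every extension axiom holds almost surely.

**Proof:** It suffices to treat one choice of distinct ground terms for $\bar x$. By normality, the terms in $\mathcal T$ remain syntactically different after this substitution. Fix $L\in\mathbb N$ and an enumeration of $H$.

We choose $z_1,\dots,z_r$ in turn. Call $t$ *admissible* for $z_j$ if $|t|\ge L$ and substituting $t$ keeps the terms in $\mathcal T$ syntactically different. By Lemma 2.1, all but finitely many $t$ are admissible. Let $z_j$ be the first admissible $t$ which makes $\Gamma_j$ true.

This search succeeds almost surely. To see this, fix any values of $z_1,\dots,z_{j-1}$, and let $E_t$ be the event that $t$ makes $\Gamma_j$ true. Then $\mu(E_t)\ge c\beta^{d|t|}$ for a constant $c>0$, so $\sum_t\mu(E_t)=\infty$. An instance of a given atom of $\Gamma_j$ determines $t$. Hence each $E_t$ shares a ground atom with at most $(\#\Gamma_j)^2$ others. We can therefore split the events into finitely many independent families, one of which has a divergent sum. By the Borel–Cantelli lemma, infinitely many $E_t$ occur almost surely. This holds simultaneously for the countably many values of the earlier variables.

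The result of the search satisfies (a) and (b). For a possible result $\theta$, let $S_\theta$ be the event that the search returns $\theta$. Then $S_\theta=U_\theta\cap V_\theta$, where $U_\theta$ says that $\Gamma\theta$ is true, and $V_\theta$ says that all earlier admissible candidates fail. The event $V_\theta$ is decreasing.

Let $W$ say that some specified ground atoms outside $\Gamma\theta$ are true. Conditioning on $U_\theta$ leaves a product measure, so Harris's inequality gives

$$\mu(W\cap S_\theta)\le\mu(W)\,\mu(S_\theta).$$

Now take $\rho$ as in (c), with $k$ variables $\bar y$. If values $u_1,\dots,u_k$ make the atoms of $\rho\theta$ distinct, then these atoms are all true with probability at most $\beta^L\prod_j\beta^{(d+1)|u_j|}$. Summing over those values for which the atoms also avoid $\Gamma\theta$, and then over $\theta$, shows that the result of the search violates (c) for $\rho$ with probability at most $\beta^LZ^k$. There are finitely many $\rho$, and $L$ is arbitrary. ∎

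### 4.3 Completeness

Let $\Theta$ consist of the extension axioms and the following axioms, which are true in $H$:

- the function symbols are injective and have disjoint ranges;
- every element lies in one of these ranges;
- $x\ne t$ for every non-variable term $t$ containing $x$.

Thus every element of a model of $\Theta$ has a unique form $f(c_1,\dots,c_k)$. We call the $c_j$ its *components*, and we obtain its *subterms* by taking components repeatedly.

A *bound* for a core is a sentence saying that all its realizations belong to a specified finite list of tuples of ground terms. A *description* is a set of sentences consisting of a bound for each core and, for each ground atom, either that atom or its negation. By Lemmas 4.2 and 4.4, almost every interpretation satisfies $\Theta$ and some description. Fix a description $\Delta$.

**4.5 Lemma** Let $M\models\Theta\cup\Delta$, and let $\rho(\bar x,\bar y)$ be a pattern in which all the variables $\bar y$ are heavy. For fixed values of $\bar x$ in $M$, there are only finitely many realizations.

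**Proof:** Suppose that there is an infinite sequence of different realizations. Pass to a subsequence along which each variable is either constant or takes pairwise different values. Move the constant variables into $\bar x$, and discard the atoms containing none of the remaining variables $\bar y$. These variables are still heavy, and there is at least one.

By injectivity of the function symbols, each remaining atom takes pairwise different values along the sequence. We can therefore thin the sequence so that different realizations use disjoint sets of atoms.

Concatenate $d+1$ copies of the remaining pattern, with common variables $\bar x$ and separate copies of $\bar y$. Every variable which occurs is now heavy. This core has infinitely many realizations in $M$, contrary to its bound. ∎

Call a subset $N$ of such a model *closed* if

1. it is closed under the function symbols and under taking components, and
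2. for every pattern $\rho(\bar x,\bar y)$ with all $\bar y$ heavy, each realization with $\bar x$ in $N$ also has $\bar y$ in $N$.

By Lemma 4.5, every countable set lies in a countable closed set. The next lemma is the central step.

**4.6 Lemma** Let $M$ and $M'$ be models of $\Theta\cup\Delta$, with $M'$ being $\aleph_1$-saturated. Let $N\subseteq C\subseteq M$ and $N'\subseteq M'$ be countable closed sets. Then every isomorphism $g:N\to N'$ extends to an isomorphism from $C$ onto a closed subset of $M'$.

**Proof:** Introduce a variable $v_c$ for each $c\in C\setminus N$, and put $v_c=g(c)$ for $c\in N$. Let $\Sigma$ consist of the following conditions.

- (i) All statements $c=f(\bar c)$, $c\ne c'$, $p(\bar c)$ and $\neg p(\bar c)$ which are true in $C$, rewritten in terms of the $v_c$.
- (ii) For each pattern $\rho(\bar x,\bar y)$ with all $\bar y$ heavy, and each $\bar c$ in $C$, the statement that every realization of $\rho(v_{\bar c},\bar y)$ is one of $v_{\bar e_1},\dots,v_{\bar e_k}$. Here $\bar e_1,\dots,\bar e_k$ are the realizations of $\rho(\bar c,\bar y)$ in $M$.

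The lists in (ii) are finite by Lemma 4.5, and lie in $C$ because $C$ is closed. A solution of $\Sigma$ in $M'$ gives an embedding of $C$ whose image is closed. By saturation, it suffices to solve an arbitrary finite subset $\Sigma_0$.

*Step 1: free generators.* Let $C_0$ be the finite set of elements of $C$ mentioned in $\Sigma_0$, and let $D$ bound the depth of the terms in its patterns. Let $C_1$ consist of the subterms, down to depth $D$, of the elements of $C_0$. Let $C_2$ consist of the values of terms of depth at most $D$ over $C_1$. Thus $C_0\subseteq C_1\subseteq C_2$ are finite.

Choose a minimal set $\bar z\subseteq C_1\setminus N$ such that the algebra $F$ generated by $N$ and $\bar z$ contains $C_1$. Every element of $F$ is the value of a normal term, with elements of $N$ in the role of $\bar x$.

This term is unique. First, a term containing some $z_j$ has its value outside $N$, since $N$ is closed under components. Second, $z_j$ is not the value of a compound term over $N$ and $\bar z$: such a term cannot contain $z_j$ by the axioms, and cannot omit it by minimality. Third, compound terms with equal values have the same root symbol and equal components. Uniqueness follows by induction.

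Consequently, any choice of images of $\bar z$ in $M'$ extends $g$ to a map $h:F\to M'$ which respects the function symbols.

*Step 2: an extension axiom.* Let $\mathcal T$ consist of the normal terms of the elements of $C_2$, and let $\bar x$ list the elements of $N$ occurring in them. Let $\Gamma$ consist of the atoms asserted by the positive literals of type (i) in $\Sigma_0$ which have an argument outside $N$, written with normal terms.

For a non-empty subset $Y$ of $\bar z$, consider the atoms of $\Gamma$ whose $\bar z$-variables all lie in $Y$. They are true and distinct in $M$. If all members of $Y$ were heavy in them, then closedness of $N$ would give $Y\subseteq N$. So some member of $Y$ occurs in them at most $d$ times. Starting with $Y=\bar z$, place such a member last, remove it, and repeat. This orders $\bar z$ as Definition 4.3 requires.

Choose $m$ to exceed the length of every pattern obtained from an atom or pattern in $\Sigma_0$ by substituting terms of $\mathcal T$ for some variables and parameters. Apply the extension axiom for $\mathcal T,\Gamma,m$ in $M'$ at $g(\bar x)$. Let $h$ be the resulting map, and set $v_c=h(c)$. By (a), $h$ is injective on $C_2$.

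*Step 3: the conditions of type (i).* The equations hold because $h$ respects function symbols, and the disequations hold by injectivity. Literals over $N$ are preserved by $g$. The other positive literals hold by (b). Any other negated atom contains some $z_j$ and has its image outside $h(\Gamma)$, by injectivity. This image is false by (c), applied with empty $\bar y$.

*Step 4: the conditions of type (ii).* Let $\bar a$ realize $\rho(h(\bar c),\bar y)$ in $M'$, for a condition in $\Sigma_0$. Let $\rho_1$ consist of the atoms of $\rho$ whose values lie in $h(\Gamma)$, and let $\rho_2$ consist of the others.

The value of a variable from $\bar y$ occurring in $\rho_1$ is a subterm, at depth at most $D$, of an element of $h(C_0)$. It is therefore $h(e)$ for some $e\in C_1$. In $\rho_2$, substitute the normal terms of these elements $e$, and those of $\bar c$.

The remaining variables from $\bar y$ have all their occurrences in $\rho_2$, so they are heavy there. The atoms of $\rho_2$ are true, distinct and outside $h(\Gamma)$. By (c), no $z_j$ occurs in $\rho_2$ after the substitution. Hence all its parameters take values in $N'$. Since $N'$ is closed, so do its remaining variables.

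Thus $\bar a=h(\bar e)$ for a tuple $\bar e$ from $C_1\cup N$. We check that $\bar e$ realizes $\rho(\bar c,\bar y)$ in $M$. The atoms are distinct because their images are. Those from $\rho_2$ lie over $N$, and are true because $g$ is an isomorphism. Those from $\rho_1$ have arguments in $C_2$ and images in $h(\Gamma)$. By injectivity they belong to $\Gamma$, and so they are true.

Therefore $\bar e$ is one of $\bar e_1,\dots,\bar e_k$, and $\bar a$ is on the required list. ∎

**4.7 Theorem** For every description $\Delta$, any two models of $\Theta\cup\Delta$ satisfy the same sentences.

**Proof:** Pass to $\aleph_1$-saturated elementary extensions. In each, the values of the ground terms form a closed set. Indeed, substituting ground terms for $\bar x$ in a pattern with heavy $\bar y$ produces a core, and its bound allows only ground realizations. The two closed sets are isomorphic because $\Delta$ decides every ground atom. By Lemma 4.6, the isomorphisms between countable closed sets form a back-and-forth system. ∎

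### 4.4 The Zero-One Law and Effective Approximation

**4.8 Theorem** Let $0<\beta\le1$. For every first-order sentence $\varphi$, the limit of $\mu_{\lambda,\beta}(\varphi)$ as $\lambda\to0$ is $0$ or $1$, and it is decidable which. In particular, this holds for the event $A\in T_P^n(I)$, for every normal program $P$, ground atom $A$ and $n\in\mathbb N$.

**Proof:** For $\beta=1$, use Corollary 3.4. Otherwise, let $\Delta_0$ say that all ground atoms are false and that no core has a realization. By Lemmas 4.2 and 4.4, each sentence of $\Theta\cup\Delta_0$ has probability tending to $1$. Hence this theory is consistent, and each of its consequences has probability tending to $1$. It is effectively axiomatized, and complete by Theorem 4.7. It is therefore decidable. ∎

**4.9 Theorem** Let $0<\beta\le1$. Given a sentence $\varphi$ and a rational $\varepsilon>0$, one can compute a propositional formula $\psi$ which differs from $\varphi$ with $\mu_{\lambda,\beta}$-probability less than $\varepsilon$. In particular, this holds for the event $A\in T_P^n(I)$, and the probability of that event is computable.

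**Proof:** For $\beta=1$, use Theorem 3.3. Otherwise, call a finite conjunction $\chi$ of ground literals and bounds a *certificate* if $\Theta\cup\{\chi\}$ proves $\varphi$ or proves $\neg\varphi$. We can enumerate the certificates $\chi_1,\chi_2,\dots$ together with their conclusions.

Almost every interpretation satisfies $\Theta$ and some description. By Theorem 4.7 and compactness, it satisfies a certificate. Moreover, every certificate which it satisfies gives the correct conclusion.

Let $\chi^s$ be the propositional formula obtained from $\chi$ by restricting each bound to assignments of terms of size at most $s$. Then $\chi$ implies $\chi^s$. Lemma 4.2 gives a computable upper bound for $\mu(\chi^s\setminus\chi)$ which tends to $0$. So the probability of any finite union of certificates is computable.

Search for $k$ with $\mu(\chi_1\cup\dots\cup\chi_k)>1-\varepsilon/2$. Then find $s$ with $\sum_{j\le k}\mu(\chi_j^s\setminus\chi_j)<\varepsilon/2$. Let $\psi$ be the disjunction of those $\chi_j^s$, $j\le k$, whose conclusion is $\varphi$. Apart from a null set, $\psi$ and $\varphi$ can differ only outside $\chi_1\cup\dots\cup\chi_k$ or inside one of the sets $\chi_j^s\setminus\chi_j$. ∎

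## 5 Connectionist Networks

*We now pass from programs to networks and back. Throughout, $\mu=\mu_{\lambda,\beta}$ with $0<\beta\le1$, unless another measure is named.*

### 5.1 Construction of Networks

**5.1 Theorem** Given a normal program $P$, an integer $n\ge1$ and a rational $\varepsilon>0$, one can compute a 3-layer recurrent network $f$ such that

$$\mu\{I:\ |f^k(\iota(I))-\iota(T_P^k(I))|<\varepsilon\ \text{ for } k=1,\dots,n\}>1-\varepsilon.$$

**Proof:** We first show that such a network exists with $\varepsilon/4$ in place of $\varepsilon$. The operator $T_P$ is Borel measurable, since each event $A\in T_P(I)$ is open. Let $\nu$ be the sum of the images of $\mu$ under $T_P^0,\dots,T_P^{n-1}$. By Lusin's theorem, the restriction of $T_P$ to some compact set $K$ with $\nu(2^B\setminus K)<\varepsilon/4$ is continuous.

Extend $\iota\circ T_P\circ\iota^{-1}$ from $\iota(K)$ to a continuous map $F:\mathbb R\to[0,1]$. With probability greater than $1-\varepsilon/4$, we have $F^k(\iota(I))=\iota(T_P^k(I))$ for all $k\le n$. If $f$ is close enough to $F$ on $[-1,2]$, then uniform continuity and induction give $|f^k-F^k|<\varepsilon/4$ on $[0,1]$ for $k\le n$. Funahashi's theorem supplies such an $f$.

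To find a network, choose $j$ with $3^{-j}<\varepsilon/4$. Apply Theorem 4.9 to the first $j$ atoms and the first $n$ iterates, with total error less than $\varepsilon/4$. This yields rational-valued functions $g_1,\dots,g_n$, each depending on finitely many atoms. Outside a set of measure less than $\varepsilon/4$, they satisfy $|g_k(I)-\iota(T_P^k(I))|<\varepsilon/4$ for all $k\le n$.

For each network $f$, the set

$$O_f=\{I:\ |f^k(\iota(I))-g_k(I)|<\varepsilon/2\ \text{ for } k=1,\dots,n\}$$

is effectively open, so its measure can be approximated from below. Search all networks in parallel for one with $\mu(O_f)>1-\varepsilon/2$. The first part of the proof shows that the search ends. The triangle inequality shows that its result has the required property. ∎

The errors in Theorem 4.9 can also be made summable over all atoms and all times.

**5.2 Corollary** For every normal program $P$ and $\varepsilon>0$, there is an algorithm with oracle $I$ which, with probability greater than $1-\varepsilon$, decides $A\in T_P^n(I)$ correctly for all $A$ and all $n$. Hence the whole trajectory of almost every $I$ is computable from $I$.

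**Proof:** We may take $\varepsilon$ rational. Apply Theorem 4.9 to the $j$-th pair $(A,n)$ with error $\varepsilon2^{-j}$, for $j=1,2,\dots$. ∎

For acyclic programs, the results reach the model itself. Recall that $P$ is *acyclic* if some level mapping $l:B\to\mathbb N$ gives the head of every ground instance of a clause a higher level than its body atoms. Local variables are allowed. Call a predicate *extensional* if it occurs in no head. Let $M_P(I)$ be the unique supported model of $P$ together with the extensional atoms of $I$ as facts.

**5.3 Corollary** If $P$ is acyclic with a given computable level mapping, then Theorems 4.8 and 4.9 apply to each event $A\in M_P(I)$.

**Proof:** Add the clause $e(\bar X)\leftarrow e(\bar X)$ for each extensional predicate $e$. By induction on levels, the iterates of the resulting operator from $I$ give $A$ its value in $M_P(I)$ from step $l(A)+1$ onwards. ∎

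Some assumption on the measure, beyond independence and computability, is necessary.

**5.4 Proposition** There is a computable product measure of full support for which the conclusions of Theorems 4.9 and 5.1 fail for one step of the program $q(X)\leftarrow p(X,Y)$.

**Proof:** Give $p(s^k(0),s^t(0))$ probability $1/2$ if the $k$-th Turing machine halts after exactly $t$ steps. Give every other atom $A$ probability $2^{-i(A)-2}$. Then $q(s^k(0))\in T_P(I)$ has probability at least $1/2$ if the machine halts, and at most $1/4$ otherwise. Either conclusion would let us estimate this probability, and so decide the halting problem. ∎

### 5.2 Rule Extraction

For a network $f$ and a program $Q$, possibly with disequations, put

$$\|f-Q\|=\int|f(\iota(I))-\iota(T_Q(I))|\,d\mu(I).$$

Define $\|P-Q\|$ in the same way. As in the proof of Theorem 5.1, we can effectively approximate $\iota\circ T_Q$ in measure by bounded functions of finitely many atoms. Hence $\|f-Q\|$ is computable, even when $T_Q$ is discontinuous. This allows extraction by Gold's method of enumeration [Gol67].

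**5.5 Theorem** Let $Q_1,Q_2,\dots$ be an effective list of programs in $\mathcal L$. There is an algorithm, taking a network $f$ and a rational $\varepsilon>0$, with the following property. Let $P$ be a normal program such that $T_P=T_{Q_j}$ almost surely for some $j$, and let $j_0$ be the least such index. Then there is $\varepsilon_P>0$ such that the algorithm returns $Q_{j_0}$ whenever $\|f-P\|\le\varepsilon<\varepsilon_P$.

**Proof:** For $j=1,2,\dots$, compute $\|f-Q_j\|$ to within $\varepsilon/2$. Return the first $Q_j$ whose computed value is at most $3\varepsilon/2$. The program $Q_{j_0}$ passes this test, and any $Q_j$ which passes satisfies $\|P-Q_j\|\le3\varepsilon$. It suffices to choose $3\varepsilon_P$ below the finitely many positive numbers $\|P-Q_j\|$ with $j<j_0$. ∎

Listing all normal programs, we recover every normal program up to almost sure equality of operators. In two cases, the recovered operator is correct everywhere.

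- Let $\beta=1$, and list the covered programs with disequations. By Theorem 3.3, every normal $P$ qualifies. If $T_P$ is continuous, then $T_P=T_{Q_{j_0}}$ everywhere, since both are continuous and they agree on a dense set.
- Let $\beta$ be small enough that $d=0$, let $P$ be definite, and list the definite programs. The atom probabilities are summable, so every finite interpretation has positive probability. The operator of a definite program is determined by its values on finite interpretations. Hence $T_P=T_{Q_{j_0}}$ everywhere, whether or not $P$ has local variables.

For normal programs in general, no computable distribution removes the words "almost surely". The proof uses the majority argument of Jockusch and Soare [JS72].

**5.6 Proposition** There are normal programs $P$ and $Q$ with $T_P\ne T_Q$ whose operators agree almost surely under every computable probability measure.

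**Proof:** Let $X_0,X_1$ be disjoint recursively enumerable sets which no decidable set separates. Take a definite program $D$ whose least model makes $a$ true exactly on the numerals in $X_0$, and $b$ exactly on those in $X_1$. Let $err$ be a new propositional atom, and let $Q$ consist of the fact $err$. Let $P$ consist of $err\leftarrow a(X)\wedge b(X)$ and, for each clause $A\leftarrow\texttt{body}$ of $D$, the clause $err\leftarrow\texttt{body}\wedge\neg A$.

The operators differ exactly on the set $S$ of models of $D$ in which $a$ and $b$ are disjoint. This set contains the least model of $D$.

Suppose that $\nu(S)>0$ for a computable measure $\nu$. By martingale convergence, some cylinder $C$ of positive measure has $\nu(S\mid C)>2/3$. Conditional on $C$, the atom $a(s^k(0))$ has probability greater than $2/3$ for $k\in X_0$, and less than $1/3$ for $k\in X_1$. Estimating these probabilities separates $X_0$ from $X_1$ decidably, which is a contradiction. ∎

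## 6 Conclusions and Further Work

When atom probabilities are constant or decrease geometrically with size, approximation in measure is an effective notion for all normal programs. Continuity of $T_P$ is then needed neither for constructing networks nor for extracting clauses. In the dense case, local variables can be eliminated. In the sparse case, their effect is determined by finite exceptional configurations whose probabilities can be estimated.

The results concern random initial interpretations and finite iterates. They reach the model of an acyclic program. They cannot decide least models in general, since these may be undecidable even without random facts. Both network algorithms work by exhaustive search, and we have not shown that backpropagation finds the networks which Theorem 5.5 requires.

Proposition 3.5 rules out an elementary bound on elimination for arbitrary programs, so it would be useful to identify classes for which it is feasible. It also remains to determine which other rates of decay, and which dependent distributions, satisfy Theorem 4.9.
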